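# Optimally Proportional Rankings via Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many collective decisions call for a ranking of candidates in which every prefix represents the voters proportionally. Consider a cohesive group of voters that is large enough to deserve $\ell$ seats. A committee of fixed size can always give its members $\ell-1$ approved winners on average. For rankings, or equivalently committee monotone rules, the best guarantee we know of is $(\ell-1)/2$. We determine the optimal guarantee by adapting a coverage objective from reinforcement learning.

1. *Sequential PAV.* Thiele's sequential rule guarantees $\frac{16}{27}\ell-1$ at every committee size. A linear guarantee was previously known only for bounded sizes.
2. *An optimal ranking rule.* A greedy polynomial-time rule guarantees $\ell-O(\log \ell)$ at every committee size.
3. *A matching lower bound.* No committee monotone rule guarantees $\ell-o(\log\ell)$.

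The price of committee monotonicity is therefore additive and logarithmic.

## 1 Introduction

Party lists, shortlists and lists of audience questions are often drawn up before anyone knows where they will be cut off. When such a list is built from approval ballots, each of its prefixes should be a representative committee (Skowron et al., 2017). A rule for this task should have three properties.

1. *Proportionality.* A cohesive group whose size entitles it to $\ell$ seats should approve about $\ell$ winners on average. The amount that a rule guarantees is its *proportionality degree* (Skowron, 2021).
2. *Committee monotonicity.* Adding a seat should never unseat a winner.
3. *Efficient computation.* The rule should run in polynomial time.

Without the second property, the problem is understood. Proportional Approval Voting (PAV) and its local search variant have degree $\ell-1$, which is optimal (Aziz et al., 2018).

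With the second property, a factor of two has separated the upper and lower bounds. Phragmén's sequential rule has degree $(\ell-1)/2$, and this is essentially tight for that rule. Linear programs show that sequential PAV has degree at least about $0.69\ell-1$ for committees of at most 200 members, but its degree for unrestricted committee sizes was left open (Skowron, 2021). We ask:

> How large can the proportionality degree of a committee monotone rule be?

**Contributions.** We show that the answer is $\ell-\Theta(\log\ell)$.

Our starting point is the work of Amortila, Foster and Krishnamurthy (2024) on exploration in reinforcement learning. They judge an ensemble of policies by a regularized, average-case coverage ratio, and they build the ensemble greedily. If states are read as voters and policies as candidates, their algorithm becomes sequential PAV. Their objective has optimal value at most $1$, while their analysis of the greedy method, which treats each state separately, bounds it by $O(\log k)$ after $k$ steps.

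We keep this template and close the gap for approval ballots. We first bound the objective by $27/16$ for sequential PAV. We then let the regularizer grow logarithmically with each voter's satisfaction, and show that the greedy method achieves value at most $1$ at *every* step. Finally, we construct elections in which every ranking suffers a logarithmic loss.

**Paper organization.** Section 2 gives definitions and Section 3 introduces the objective. Sections 4 and 5 present the upper bounds, and Section 6 presents the lower bound. Related work and complete proofs are in the appendices.

## 2 Approval Elections and Proportional Rankings

An election has $n$ voters and a finite set $\mathcal C$ of candidates. Let $A_c(i)=1$ if voter $i$ approves candidate $c$, and $A_c(i)=0$ otherwise. For a committee $W\subseteq\mathcal C$ and a nonempty group $G$ of voters, define
$$u_W(i)=\sum_{c\in W}A_c(i),\qquad \mathrm{sat}(G,W)=\frac1{|G|}\sum_{i\in G}u_W(i).$$
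A *rule* selects a committee $W_k$ of each size $k\le|\mathcal C|$. It is *committee monotone* if $W_k\subset W_{k+1}$ always holds. The committees are then the prefixes of a ranking $c_1,c_2,\dots$.

**Definition 2.1 (Proportionality degree).** For an integer $\ell\ge1$, a group $G$ is *$\ell$-cohesive at size $k$* if $|G|\ge \ell n/k$ and at least $\ell$ candidates are approved by all of its members. A rule has *degree* $g$ if $\mathrm{sat}(G,W_k)\ge g(\ell)$ for every election, every $k$ and $\ell$, and every such group.

In particular, $g$ may not depend on $k$.

**Additional notation.** We write $\mathbb E$ for the average over a uniformly random voter, and $\log$ for the natural logarithm. A *weight function* is a positive nonincreasing function $w$ on $\{0,1,2,\dots\}$. The *sequential rule with weights $w$* starts from $W_0=\emptyset$ and adds
$$c_k\in\operatorname*{argmax}_{c\notin W_{k-1}}\ \mathbb E\big[A_c\,w(u_{W_{k-1}})\big],\tag{1}$$
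breaking ties arbitrarily. Sequential PAV (Thiele, 1895) is the case $w(u)=1/(u+1)$.

## 3 The Coverage Objective for Committees

Amortila et al. (2024, Section 4.1) consider occupancy measures $d^\pi$ that satisfy $d^\pi\le C_\infty\mu$ for a distribution $\mu$. They relax their $L_1$-Coverage objective for a mixture $p$ of policies to
$$\sup_\pi\sum_z \frac{\mu(z)\,d^\pi(z)}{d^p(z)+\varepsilon C_\infty\mu(z)}.$$
Let $p$ be uniform on $k=1/\varepsilon$ policies. Put $A_\pi=d^\pi/(C_\infty\mu)$, and let $u$ be the sum of $A_\pi$ over those policies. The display then equals $k\sup_\pi\mathbb E_{\mu}[A_\pi/(u+1)]$, and their greedy algorithm is (1) with $w(u)=1/(u+1)$ and $[0,1]$-valued ballots. The term $+1$ is their regularizer. We treat it as a design choice.

**The objective.** For a weight function $w$ and a committee $W\ne\mathcal C$, define
$$\Psi_w(W)=(|W|+1)\max_{c\notin W}\mathbb E\big[A_c\,w(u_W)\big].$$

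**Coverage implies proportionality.** The next statement plays the role of a change-of-measure lemma. For PAV weights it is the standard argument of Aziz et al. (2018) and Skowron (2021).

**Proposition 3.1.** Let $x:[0,\infty)\to(0,\infty)$ be increasing and concave, with $w(u)\ge1/x(u)$ for all integers $u\ge0$. Let $|W|=k$ and $\alpha>0$. If $|G|\ge\alpha n$ and all members of $G$ approve a common candidate outside $W$, then
$$x\big(\mathrm{sat}(G,W)\big)\ \ge\ \frac{\alpha(k+1)}{\Psi_w(W)}.$$
Consequently, every $\ell$-cohesive group satisfies $\mathrm{sat}(G,W)\ge\ell$ or $x(\mathrm{sat}(G,W))\ge\ell/\Psi_w(W)$.

Thus $\Psi_w$ is a multiplicative loss, whereas the regularizer $x(u)-u$ is only an additive loss.

## 4 Optimizing Coverage: Sequential PAV

With PAV weights, one voter contributes at most $1+\frac12+\dots+\frac1k$ to the first $k$ greedy gains. Since the gains decrease, $\Psi_w(W_k)=O(\log k)$. This is the potential argument of Amortila et al. (2024). Our first result removes the logarithm.

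**Theorem 4.1 (Guarantee for sequential PAV).** Sequential PAV satisfies $\Psi_w(W_k)\le 27/16$ for all $0\le k<|\mathcal C|$. Hence it has proportionality degree
$$g(\ell)=\tfrac{16}{27}\,\ell-1.$$

Since $16/27>1/2$, sequential PAV has a better guarantee than Phragmén's rule for all $\ell\ge6$.

**Overview of proof.** At the moment it is chosen, a candidate is at least as good as the average of the later winners. We combine these inequalities with explicit multipliers. In the resulting sum, a voter who approves $U$ winners contributes at most $1/U$ for each of them.

## 5 Optimal Rankings via Logarithmic Regularization

The computations of Skowron (2021) show that the constant in Theorem 4.1 cannot be lowered to $1$. To reach $1$, we change the regularizer.

### 5.1 Algorithm

For a positive integer $C$, define
$$\delta_j=1+\frac{C}{j+C},\qquad X(u)=C+\sum_{j=0}^{u-1}\delta_j,\qquad w(u)=\log\frac{X(u+1)}{X(u)}.\tag{2}$$
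Here $X(u)$ is approximately $u+C+C\log(1+u/C)$.

> **Algorithm 1 (Regularized greedy ranking).**
> 1. Set $W_0=\emptyset$.
> 2. For $k=1,\dots,|\mathcal C|$, choose $c_k\notin W_{k-1}$ to maximize $\prod_{i=1}^n X\big(u_{W_{k-1}\cup\{c_k\}}(i)\big)$, and set $W_k=W_{k-1}\cup\{c_k\}$.
> 3. Return the ranking $c_1,c_2,\dots$.

This is the sequential rule with the weights in (2), so it is committee monotone. It only compares rational numbers of polynomial length, so it runs in polynomial time.

### 5.2 Main Result

**Theorem 5.1 (Guarantee for Algorithm 1).** There is an absolute constant $C$ such that Algorithm 1 satisfies
$$\Psi_w(W_k)\le1\qquad\text{for every election and all }0\le k<|\mathcal C|.$$
Hence it has proportionality degree
$$g(\ell)=\ell-C-2-C\log(1+\ell/C).$$

We note three features of this result.

- *Scope.* The same rule serves all $k$ and $\ell$. Its loss does not depend on the committee size or on the numbers of voters and candidates.
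- *Weaker cohesiveness.* By Proposition 3.1, the bound also holds for any group of size at least $\ell n/k$ that shares a single unelected candidate. Every prefix therefore satisfies the axiom EJR+ of Brill and Peters (2023) up to $O(\log(\ell+1))$ candidates.
- *Constants.* We have not optimized the proof, which allows $C=10^{15}$. The theorem identifies the asymptotic rate. For committees of practical size, Theorem 4.1 is the informative bound.

**Overview of proof.** Suppose first that candidates are infinitely divisible and that $X$ is linear. After a change of variables, the greedy inequalities say that a certain function $f$ of time is convex. This function grows sublinearly, so $f'(0)\le0$. That inequality is exactly $\Psi_w\le1$.

Indivisibility introduces an error into the convexity inequality, and we bound this error one voter at a time. If a voter ends with $X(u)=Y$, her total error is $O(\log Y/Y)$. The concavity of the regularizer gives the same voter a credit of order $C\log(eY/C)/Y$, which is larger.

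The main difficulty is to obtain $\log Y$ rather than $\log k$, because a voter may gain a few winners just before the cutoff. We handle this by mixing the greedy inequalities over long and short time windows.

## 6 Necessity of the Logarithmic Loss

The next result applies to all rankings, however they are computed.

**Theorem 6.1 (Lower bound).** For every $L\ge2^{30}$ there is an election with the following property. Every ranking has a prefix $W_k$ and an $\ell$-cohesive group $G$ at size $k$, with $\ell\le L$, such that
$$\mathrm{sat}(G,W_k)\ \le\ \ell+2-\frac{\log_2L}{4000}.$$

Theorems 5.1 and 6.1 together answer the question of Section 1.

**Corollary 6.2.** If a committee monotone rule has degree $g$, then $\max_{\ell\le L}(\ell-g(\ell))=\Omega(\log L)$. Algorithm 1 attains $O(\log L)$ for all $L\ge2$ simultaneously. In particular, no committee monotone rule has degree $\ell-O(1)$.

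**Overview of proof.** The election has *plain* candidates, each approved by half of the voters, and *balancing* candidates, each approved by slightly fewer. Plain candidates spread satisfaction unevenly, which eventually shortchanges some cohesive group. To prevent this, a ranking must use balancing candidates in each doubling of the prefix length. Each doubling then costs a constant amount of average satisfaction. A ranking cannot withdraw earlier choices, so these costs add up.

## 7 Discussion and Open Problems

Our results determine the price of committee monotonicity for the proportionality degree, up to a constant factor in the additive loss. They leave three questions.

- What is the optimal constant in front of $\log\ell$, and what is the exact constant for sequential PAV?
- Can one rule combine degree $\ell-O(\log\ell)$ with the exact guarantees that Phragmén's rule gives to small groups?
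- Is committee monotonicity compatible with exact extended justified representation (EJR)? This question appears in Lackner and Skowron (2023). Theorem 6.1 does not decide it, because EJR concerns the best-off member of a group rather than the average member.

## A Additional Related Work

Our comparisons with the voting literature refer to the results known to us through 2025. None of our proofs relies on them.

**Proportional committees.** Cohesive groups and EJR are due to Aziz et al. (2017). Sánchez-Fernández et al. (2017) introduced average satisfaction and showed that EJR implies degree $(\ell-1)/2$. A committee monotone rule satisfying EJR would therefore not by itself give Theorem 5.1. See Elkind et al. (2017) for committee monotonicity and Lackner and Skowron (2023) for a survey.

**Proportional rankings.** Skowron et al. (2017) formulated the ranking problem, and Israel and Brill (2021) studied a dynamic version. Janson (2018) studied representation thresholds for Thiele's sequential rule. For sequential PAV, the general bounds in these works deteriorate as $k$ grows.

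The closest work is Skowron (2021), who reduces the degree of sequential PAV to the quantity we call $\Psi_w$ and bounds it numerically for each $k$. The comparison of a winner with the average later winner already appears in his relaxed linear program. Our proof of Theorem 4.1 can be read as a dual solution that works for all $k$, with a weaker constant than his for $k\le200$.

**Coverage.** The potential argument of Amortila et al. (2024) builds on Xie et al. (2023), and their bound on the optimal value builds on Dudík et al. (2011). These works do not consider elections.

**Sequences and sets.** Theorem 6.1 resembles the theorem of Schmidt (1972) that a sequence in the unit interval must have logarithmic discrepancy, although a set of fixed size need not. The proofs are unrelated.

## B Technical Tools

This appendix places a sequential rule in continuous time. Fix a weight function $w$, an election, and an integer $1\le T\le|\mathcal C|$. Write
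$$u_k=u_{W_k},\qquad \Delta_k=\mathbb E[A_{c_k}w(u_{k-1})],\qquad \Phi(u)=\sum_{j=0}^{u-1}w(j).$$
By (1), $\Psi_w(W_{T-1})=T\Delta_T$. Since $w$ is nonincreasing, (1) also gives $\Delta_1\ge\dots\ge\Delta_T$.

Give the random voter an independent phase $\xi$, uniform on $[0,1)$. In Appendices B to D, $\mathbb E$ also averages over $\xi$. Say that $c_k$ *arrives* at time $k-\xi\in(k-1,k]$. For $s\in[0,T]$, let $u(s)$ be the number of approved candidates that have arrived by time $s$. Then $u(k)=u_k$ at integer times. Define
$$F(s)=\mathbb E\,\Phi(u(s)).$$

**Lemma B.1.** The function $F$ is continuous and has slope $\Delta_k$ on $(k-1,k)$. Moreover:

(a) Let $\tau_1<\dots<\tau_U$ be the arrival times of the voter's approved candidates, where $U=u_T$. For every bounded measurable $h$,
$$\int_0^Th(s)F'(s)\,ds=\mathbb E\sum_{j=1}^U h(\tau_j)\,w(j-1).$$

(b) For non-integer $s$ and $s<t\le T$,
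$$\mathbb E\big[(u(t)-u(s))\,w(u(s))\big]\le(t-s)F'(s).$$

**Proof.** When $c_k$ arrives, $\Phi(u(\cdot))$ increases by $A_{c_k}w(u_{k-1})$. The arrival time is uniform on $(k-1,k]$ and independent of this increase. This gives the slope and part (a).

For (b), let $s\in(k-1,k)$. Then $w(u(s))\le w(u_{k-1})$, and only candidates $c_j$ with $j\ge k$ can arrive in $(s,t]$. The left side is therefore at most
$$\sum_{j=k}^T\big|(j-1,j]\cap(s,t]\big|\cdot\mathbb E[A_{c_j}w(u_{k-1})].$$
Each of these candidates was available at step $k$, so each expectation is at most $\Delta_k=F'(s)$. The lengths sum to $t-s$. ∎

## C Proofs from Sections 3 and 4

**Proof of Proposition 3.1.** Let $c\notin W$ be approved by all of $G$. The function $1/x$ is convex, so Jensen's inequality gives
$$\frac{\Psi_w(W)}{k+1}\ge\mathbb E[A_c\,w(u_W)]\ge\frac{\alpha}{|G|}\sum_{i\in G}\frac1{x(u_W(i))}\ge\frac{\alpha}{x(\mathrm{sat}(G,W))}.$$
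Now let $G$ be $\ell$-cohesive. If all of its common candidates lie in $W$, then $\mathrm{sat}(G,W)\ge\ell$. Otherwise apply the display with $\alpha=\ell/k$. ∎

**Proof of Theorem 4.1.** Here $w(j-1)=1/j$. We must show that $T\Delta_T\le27/16$. For $v\in[0,1]$, define
$$r(v)=\min\big\{2,\ 4\big((1-v)^{-1/4}-1\big)\big\},\qquad Q(v)=\tfrac12r(v)^2,$$
with $r(1)=2$. The function $r$ increases from $0$ and reaches $2$ at the point $v_0$ with $1-v_0=16/81$. For $v<v_0$ we have $(1-v)r'(v)=1+r(v)/4$. Hence, for almost every $v$,
$$r(v)+\tfrac14r(v)^2-(1-v)Q'(v)=3\cdot\mathbf 1\{v>v_0\}.\tag{3}$$

By telescoping,
$$\frac{U-u(s)}{u(s)+1}=\sum_{j:\,\tau_j>s}\frac{U+1}{j(j+1)}.$$
Apply Lemma B.1(b) with $t=T$, multiply by $Q'(s/T)/T\ge0$, and integrate over $s$. Writing $r_j=r(\tau_j/T)$, we obtain
$$\mathbb E\sum_{j=1}^U\frac{U+1}{j(j+1)}\cdot\frac{r_j^2}{2}\ \le\ \int_0^T\Big(1-\frac sT\Big)Q'\Big(\frac sT\Big)F'(s)\,ds.\tag{4}$$

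Next integrate (3) at $v=s/T$ against $F'(s)\,ds$. Lemma B.1(a) and (4) give
$$3\int_{v_0T}^TF'(s)\,ds\ \le\ \mathbb E\sum_{j=1}^U\frac1j\Big(r_j-\frac{r_j^2}4\cdot\frac{2U+1-j}{j+1}\Big)\ \le\ \mathbb E\sum_{j=1}^U\frac{j+1}{j(2U+1-j)}.$$
The last step maximizes each quadratic over $r_j$.

For $1\le j\le U$ we have
$$j(2U+1-j)-U(j+1)=(j-1)(U-j)\ge0.$$
So each term of the last sum is at most $1/U$, and the sum is at most $1$. Since $F'\ge\Delta_T$, we conclude that $3\cdot\frac{16}{81}\,T\Delta_T\le1$, as required. The degree follows from Proposition 3.1 with $x(u)=u+1$. ∎

## D Proofs from Section 5

Throughout, $w$ and $X$ are given by (2), so that $\Phi(u)=\log(X(u)/C)$. Set
$$\kappa=1920,\qquad \lambda=80\kappa,$$
and assume that $C\ge\lambda$. The sequence $\delta_j$ is decreasing and lies in $(1,2]$. Hence $w(u)=\log(1+\delta_u/X(u))$ is a weight function, and
$$u+C\le X(u)\le2(u+C),\qquad \frac{\delta_u}{X(u)}-\frac{2}{X(u)^2}\le w(u)\le\frac2{X(u)}.\tag{5}$$

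Appendix D.1 bounds the error of one voter in one time window. Appendix D.2 reduces Theorem 5.1 to an integral of these errors. Appendix D.3 bounds that integral for each voter, and Appendix D.4 concludes.

### D.1 The Error in a Single Window

For $\rho\in(0,1)$ and integers $u,m\ge0$, define
$$e(\rho,u,m)=\log\rho+1-\rho+\log\frac{X(u+m)}{X(u)}-\rho\,m\,w(u).$$
Let $\psi(z)=z-1-\log z\ge0$. We use the abbreviations
$$\sigma=1-\rho,\qquad y=\frac{X(u+m)}{X(u)}-1,\qquad z=\rho(1+y),\qquad \Gamma=\sum_{j=0}^{m-1}(\delta_u-\delta_{u+j})\ge0.$$
Note that $m/X(u)\le y\le2m/X(u)$.

**Lemma D.1.**

(a) For all $\rho,u,m$, we have $e\le-\psi(z)+\rho\,(2y-\Gamma)/X(u)$.

(b) If $\rho\ge\frac12$, $m\ge160$ and $y\ge4\sigma$, then $e\le-\min\{y^2,1\}/80$.

(c) If $\rho\ge\frac12$, then $e\le320\,\sigma\,\mathbf 1\{m\ge1\}/X(u)$.

**Proof.** (a) Expanding $\psi(z)$ shows that $e=-\psi(z)+\rho(y-m\,w(u))$. We also have $y=(m\delta_u-\Gamma)/X(u)$. By (5),
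$$y-m\,w(u)\le\frac{2m}{X(u)^2}-\frac{\Gamma}{X(u)}\le\frac{2y-\Gamma}{X(u)}.$$

(b) Here $z-1=\rho y-\sigma\ge y/4$. The function $\psi$ increases on $[1,\infty)$, and $\psi(1+v)\ge v^2/(2+2v)$ for $v\ge0$. Therefore
$$\psi(z)\ge\frac{y^2}{32+8y}\ge\frac{y\min\{y,1\}}{40}.$$
On the other hand, $1/X(u)\le\min\{y/m,1/C\}\le\min\{y,1\}/160$. Part (a) now gives $e\le-y\min\{y,1\}/80$, which implies the claim.

(c) We have $\log\rho+1-\rho\le0$ and $\log(X(u+m)/X(u))\le m\,w(u)$. Thus $e\le\sigma m\,w(u)\le2\sigma m/X(u)$, which proves the claim when $m<160$. If $m\ge160$ and $y<4\sigma$, then (a) gives $e\le8\sigma/X(u)$. In the remaining case, (b) gives $e\le0$. ∎

### D.2 Reduction to a Single Voter

Fix $T$ and use the notation of Appendix B. We measure time backward from $T$ by setting $s(b)=T/(1+b)$ for $b\ge0$. For $0\le a<b$, define the random variables
$$e_{a,b}=e\Big(\frac{1+a}{1+b},\ u(s(b)),\ u(s(a))-u(s(b))\Big),$$
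$$X_b=X\big(u(s(b))\big),\qquad \chi_b=\mathbf 1\big\{u(s(b/4))>u(s(b))\big\}.$$
When $b\le1$, the first argument of $e_{a,b}$ satisfies $\rho\ge\frac12$ and $\sigma\le b$. Finally, let
$$J_1=\int_0^1\Big(\sqrt b\;e_{0,b}+\frac{\kappa\,b\,\chi_b}{X_b}\Big)\frac{db}{b^2},\qquad J_2=\int_1^\infty e_{0,b}\,\frac{db}{b^2}.$$

The positive parts of all three terms have integrals bounded by constants depending only on $T$. This justifies the uses of Fubini's theorem below. Indeed, $e_{0,b}\le320b$ for $b\le1$ by Lemma D.1(c), and $e_{0,b}\le\Phi(T)\le 2T$ for all $b$. For the term with $\chi_b$, we use the following fact.

> (∗) An approved candidate that arrives at time $s(\beta)$ makes $\chi_b=1$ only for $b\in(\beta,4\beta]$. This set has measure at most $\log4$ under $db/b$.

**Lemma D.2.** $T\Delta_T-1\le\mathbb E[J_1+J_2]$.

**Proof.** Define
$$f(b)=\log s(b)-F(s(b)),\qquad R(a,b)=\frac{f(b)-f(a)}{b-a}.$$
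The function $f$ is continuous and piecewise smooth. Writing $s=s(b)$, we have $f'(b)=\frac sT(sF'(s)-1)$ whenever $s$ is not an integer. In particular,
$$f'(0^+)=T\Delta_T-1,\qquad\lim_{b\to\infty}R(0,b)=0,$$
where the limit holds because $F$ is bounded.

*Step 1: approximate convexity.* Let $s=s(b)$, $t=s(a)$ and $\rho=s/t$. Since $b-a=T(t-s)/(st)$,
$$f(b)-f(a)-(b-a)f'(b)=\log\rho+1-\rho+F(t)-F(s)-\rho\,(t-s)F'(s).$$
By Lemma B.1(b), the right side is at most $\mathbb E\,e_{a,b}$. The left side equals $-(b-a)^2\,\partial_bR(a,b)$. Integrating over $b$ gives, for $a<b_1<b_2$,
$$R(a,b_1)\le R(a,b_2)+\int_{b_1}^{b_2}\frac{\mathbb E\,e_{a,b}}{(b-a)^2}\,db.\tag{6}$$

*Step 2: long windows.* Fix $r\in(0,1]$. In (6), take $a=0$ and $b_1=r$, and let $b_2\to\infty$. This gives
$$R(0,r)\le\int_r^\infty\mathbb E\,e_{0,b}\,\frac{db}{b^2}.\tag{7}$$

*Step 3: short windows.* For $j\ge0$, let $r_j=2^{-j}r$ and $R_j=R(r_{j+1},r_j)$. Apply (6) with $(a,b_1,b_2)=(r_{j+2},r_{j+1},r_j)$. On the range of integration, $b/4\le a\le b/2$. Hence $(b-a)^2\ge b^2/4$, and Lemma D.1(c) gives $e_{a,b}\le320\,b\,\chi_b/X_b$.

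We also have $R(r_{j+2},r_j)=\frac13R_{j+1}+\frac23R_j$. Since $\frac32\cdot4\cdot320=\kappa$, rearranging yields
$$R_{j+1}\le R_j+\kappa\int_{r_{j+1}}^{r_j}\mathbb E\Big[\frac{\chi_b}{X_b}\Big]\frac{db}b.$$
The sequence $R_j$ tends to $f'(0^+)$. Summing the last inequality from any index $j$ onward therefore gives
$$f'(0^+)\le R_j+\kappa\int_0^1\mathbb E\Big[\frac{\chi_b}{X_b}\Big]\frac{db}b.$$
Because $R(0,r)=\sum_{j\ge0}2^{-j-1}R_j$, the same bound holds with $R(0,r)$ in place of $R_j$.

*Step 4: mixing the windows.* Combining Step 3 with (7), we have for every $r\in(0,1]$
$$T\Delta_T-1\le\int_r^\infty\mathbb E\,e_{0,b}\,\frac{db}{b^2}+\kappa\int_0^1\mathbb E\Big[\frac{\chi_b}{X_b}\Big]\frac{db}b.$$
Average this over a random $r\in(0,1]$ with $\mathbb P(r\le b)=\sqrt b$. The right side becomes $\mathbb E[J_1+J_2]$. ∎

### D.3 Bounds for a Single Voter

Fix a voter and a phase, and let $Y=X(u_T)\ge C$. In this subsection, $\rho,\sigma,u,m,y,z,\Gamma$ denote the quantities associated with $e_{0,b}$. Thus
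$$\rho=\frac1{1+b},\qquad u=u(s(b)),\qquad m=u_T-u,\qquad y=\frac Y{X_b}-1,\qquad z=\frac{\rho Y}{X_b}.$$

**Lemma D.3 (Late times).** $J_1\le50\kappa\lambda\,\dfrac{\log Y}{Y}$.

**Proof.** Let $I(b)=\sqrt b\,e_{0,b}+\kappa b\chi_b/X_b$. Call $b\in(0,1]$ *crowded* if $m\ge160$ and $y\ge\lambda\sqrt b$.

Suppose that $b$ is crowded. Then $y\ge4\sigma$ and $1/X_b\le\min\{y,1/C\}$. By Lemma D.1(b),
$$I(b)\le-\frac{\sqrt b\,\min\{y^2,1\}}{80}+\kappa b\min\Big\{y,\frac1C\Big\}.$$
If $y\le1$, this is nonpositive because $y\ge80\kappa\sqrt b$. If $y>1$, it is nonpositive because $C\ge80\kappa$.

Suppose that $b$ is not crowded. Then either $m<160$, which gives $y\le320/C\le1$, or $y<\lambda$. In both cases $1/X_b=(1+y)/Y\le2\lambda/Y$. By Lemma D.1(c),
$$I(b)\le\frac{2\kappa\lambda}Y\,b\,(\sqrt b+\chi_b).$$
Combining the two cases,
$$J_1\le\frac{2\kappa\lambda}Y\Big(2+\int_{b\text{ not crowded}}\chi_b\,\frac{db}b\Big).$$

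Let $b_0=(\lambda Y)^{-2}$. The range $b\ge b_0$ contributes at most $2\log(\lambda Y)$ to the last integral.

If $b<b_0$ and $m\ge160$, then $y\ge1/Y>\lambda\sqrt b$, so $b$ is crowded. Hence, if $b<b_0$ is not crowded and $\chi_b=1$, the responsible candidate is among the last 160 that the voter approves in $W_T$. By (∗), this range contributes at most $160\log4$.

Finally, $Y\ge\lambda$ and $\log\lambda>11$, so $2+2\log(\lambda Y)+160\log4\le25\log Y$. ∎

**Lemma D.4 (Early times).** $J_2\le32\,\dfrac{\log Y}Y-2^{-10}\,\dfrac CY\Big(1+\log\dfrac YC\Big)$.

**Proof.** Change variables from $b\ge1$ to $\rho\in(0,\frac12]$. The measure $db/b^2$ becomes $d\rho/(1-\rho)^2$, whose density lies between $1$ and $4$. Since $\rho y\le z$, Lemma D.1(a) gives $e_{0,b}\le P-N$, where
$$P=\frac{2z}{X_b}-\frac{\psi(z)}2,\qquad N=\frac{\psi(z)}2+\frac{\rho\,\Gamma}{X_b}\ge0.$$

*The error $P$.* If $z\ge2$, then $\psi(z)\ge z/7$, and so $P\le0$ because $X_b\ge28$. If $z<2$, then $P\le2z/X_b=2z^2/(\rho Y)$. In both cases $P\le\min\{1,8/(\rho Y)\}$. The contribution of $P$ to $J_2$ is thus at most
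$$4\int_0^{1}\min\Big\{1,\frac8{\rho Y}\Big\}\,d\rho=\frac{32}Y\Big(1+\log\frac Y8\Big)\le32\,\frac{\log Y}Y.$$

*The credit $N$.* We claim that
$$N\ge\frac1{32}\min\Big\{1,\frac C{\rho Y}\Big\}\qquad\text{for }\rho\le\frac1{32}.\tag{8}$$
If $z\le\frac12$, then $N\ge\psi(\frac12)/2>\frac1{32}$.

If $z>\frac12$, then $X_b<2\rho Y\le Y/16$. For every $j\ge u+C$, (5) gives
$$\delta_u-\delta_{u+j}\ge\frac C{2(u+C)}\ge\frac C{2X_b}.$$
Again by (5), the number of such $j$ below $m$ is
$$m-(u+C)=(u_T+C)-2(u+C)\ge\frac Y2-2X_b\ge\frac Y4.$$
Hence $\Gamma\ge CY/(8X_b)$, and
$$N\ge\frac{\rho\,CY}{8X_b^2}\ge\frac C{32\rho Y}.$$
This proves (8).

The right side of (8) is nonincreasing in $\rho$. Its integral over $(0,\frac1{32}]$ is therefore at least $\frac1{32}$ of its integral over $(0,1]$. The contribution of $N$ is at least
$$2^{-10}\int_0^1\min\Big\{1,\frac C{\rho Y}\Big\}\,d\rho=2^{-10}\,\frac CY\Big(1+\log\frac YC\Big).\qquad∎$$

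### D.4 Proof of Theorem 5.1

Let $K=50\kappa\lambda+32$. Choose an integer $C\ge\lambda$ with $2^{-10}C\ge K\log C$. For example, $C=10^{15}$ works.

For $Y\ge C$ we have $\log Y\le(\log C)(1+\log(Y/C))$. By Lemmas D.3 and D.4, every voter and phase satisfy
$$Y(J_1+J_2)\le K\log Y-2^{-10}C\Big(1+\log\frac YC\Big)\le0.$$
Lemma D.2 now gives $\Psi_w(W_{T-1})=T\Delta_T\le1$ for every $1\le T\le|\mathcal C|$.

It remains to deduce the degree. We have $w(u)\ge\log(1+1/X(u))\ge1/(X(u)+1)$. Comparing the sum in (2) with an integral gives
$$X(u)+1\le x(u):=u+C+2+C\log(1+u/C).$$
The function $x$ is increasing and concave. Let $G$ be $\ell$-cohesive at size $k$, and suppose that $\mathrm{sat}(G,W_k)<\ell$. Then $W_k\neq\mathcal C$, and Proposition 3.1 yields
$$\ell\le x\big(\mathrm{sat}(G,W_k)\big)\le\mathrm{sat}(G,W_k)+C+2+C\log(1+\ell/C).\qquad∎$$

## E Proofs from Section 6

**Proof of Theorem 6.1.** Set
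$$r=\Big\lfloor\frac{\log_2L}5\Big\rfloor\ge6,\qquad T=2^{5r}\le L,\qquad M=2^{3r},\qquad\eta=\frac1{400M},\qquad D=T^2+1.$$

*Step 1: the election.* We describe the ballot of a random voter. She first draws $z$ uniformly from $\{-1,1\}^D$. For functions of $z$, write $\langle h,h'\rangle=\mathbb E[hh']$. For each $S\subseteq\{1,\dots,D\}$ with $|S|\le T$, let
$$\Lambda_S(z)=\frac1M\sum_{j\in S}z_j,\qquad\varphi_S(z)=\max\{-1,\min\{1,\Lambda_S(z)\}\}.$$
A *type* $\theta$ consists of a number $p_\theta$ and a function $h_\theta$. There are two kinds.

- For each coordinate $j$, there is a *plain* type with $p_\theta=\frac12$ and $h_\theta=z_j$.
- For each set $S$ as above and each sign, there is a *balancing* type with $p_\theta=\frac12-\eta$ and $h_\theta=\pm\varphi_S$.

Every $h_\theta$ is odd and bounded by $1$ in absolute value. In particular, it has mean zero.

There are $T+1$ *parties* of each type. Given $z$, the voter joins each party of type $\theta$ with probability $p_\theta+\frac14h_\theta(z)$, independently across all parties. Each party has $T$ candidates, who are approved exactly by its members. The probability space is finite and all probabilities are rational, so a finite electorate realizes this distribution exactly. A party of type $\theta$ contains a fraction $p_\theta\in[\frac14,\frac12]$ of the voters.

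Clipping has little effect. By Hoeffding's inequality, $\mathbb P(|\Lambda_S|>1)\le2e^{-M^2/(2T)}$. Since $|\Lambda_S|\le T/M$ and $r\ge6$,
$$\mathbb E|\varphi_S-\Lambda_S|\le2^{2r+1}\exp(-2^{r-1})\le\frac1{8M}.\tag{9}$$

*Step 2: the constraints on a ranking.* Fix a ranking. Let $B$ be the maximum of $\ell-\mathrm{sat}(G,W_k)$ over all $k\le T$, all $\ell$, and all $\ell$-cohesive groups $G$ at size $k$. Such groups have $\ell\le k\le L$. It suffices to show that
$$B+1\ge r/800.\tag{10}$$

Let $\theta_t$ be the type of the candidate in position $t$. Let $\beta_k$ be the number of balancing candidates among the first $k$, and let $V_k=\sum_{t\le k}h_{\theta_t}$. Then
$$\mathbb E[u_{W_k}\mid z]=\frac k2-\eta\beta_k+\frac14V_k(z).$$

For each type $\theta$, some party $G$ of that type has no candidate among the first $T$. Given $z$, membership in $G$ is independent of $u_{W_k}$ for $k\le T$. Therefore
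$$\mathrm{sat}(G,W_k)=\frac1{p_\theta}\mathbb E\Big[\Big(p_\theta+\frac{h_\theta}4\Big)\Big(\frac k2-\eta\beta_k+\frac{V_k}4\Big)\Big]=\frac k2-\eta\beta_k+\frac{\langle h_\theta,V_k\rangle}{16p_\theta}.$$
For $4\le k\le T$, the group $G$ is $\lfloor kp_\theta\rfloor$-cohesive at size $k$. Hence $\mathrm{sat}(G,W_k)\ge kp_\theta-1-B$, which rearranges to
$$\eta\beta_k-\frac{\langle h_\theta,V_k\rangle}{16p_\theta}\le k\Big(\frac12-p_\theta\Big)+B+1.\tag{11}$$

We draw two consequences. First, apply (11) to both balancing types of a set $S$, and drop the nonnegative term $\eta\beta_k$. This gives
$$|\langle\varphi_S,V_k\rangle|\le8(k\eta+B+1).\tag{12}$$
Second, $V_T$ depends on at most $T^2<D$ coordinates, so $\langle z_j,V_T\rangle=0$ for some $j$. Applying (11) to that plain type at $k=T$ gives
$$\eta\beta_T\le B+1.\tag{13}$$

*Step 3: each doubling requires balancing candidates.* Consider the $r$ values $k\in\{2^{4r},2^{4r+1},\dots,2^{5r-1}\}$. If $\beta_{2k}-\beta_k\ge M/2$ for all of them, then (13) gives $B+1\ge\eta rM/2=r/800$, which is (10).

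Otherwise, fix such a $k$ with $\beta_{2k}-\beta_k<M/2$. Let $q$ be the number of plain candidates in positions $k+1,\dots,2k$, and let $S$ be the set of their coordinates. Then $q\ge k/2$ and $|S|\le q\le T$. Put $Z=V_{2k}-V_k$.

Each of these plain candidates contributes exactly $1/M$ to $\langle\Lambda_S,Z\rangle$. Flipping one coordinate changes any $\varphi_{S'}$ by at most $2/M$, so $|\langle z_j,\varphi_{S'}\rangle|\le1/M$ for all $j$. Each balancing candidate therefore contributes at least $-|S|/M^2$. It follows that
$$\langle\Lambda_S,Z\rangle\ge\frac qM-\frac M2\cdot\frac{|S|}{M^2}\ge\frac q{2M}\ge\frac k{4M}.$$
Since $|Z|\le k$, (9) gives $\langle\varphi_S,Z\rangle\ge k/(8M)$.

On the other hand, applying (12) at $k$ and at $2k$ gives
$$\langle\varphi_S,Z\rangle\le24k\eta+16(B+1)\le\frac k{16M}+16(B+1).$$
Hence $B+1\ge k/(256M)\ge2^r/256\ge r/800$. This proves (10) in the remaining case. ∎
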